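# HOW MUCH DOES A STATIC DIFFUSION INTERFACE LOSE? SHARP BOUNDS ON THE VALUE OF TIME CONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The measurement that a diffusion U-Net should pass to its coarse branch depends on the signal-to-noise ratio (SNR). For Gaussian data and an $m$-dimensional noise target, a time-conditioned measurement of rank $m$ loses nothing, while a static one generically loses something. We determine how much. Every covariance admits a static measurement of rank $q\le m$ whose excess risk is at most $m(1+1/m)^{-q}$ at all SNRs simultaneously, and this bound is optimal. At matched rank, the lost fraction of target variance tends to $1/e$. We also find the exact worst case under a weighted schedule for every rank, and show that it falls to $81/256$ of the target variance for $2\times2$ pooling of stride-periodic images. The constant $1/e$ extends to all log-concave data. For arbitrary data, a static interface can lose the entire target. On a log-SNR range of length $R$, the worst-case loss of a static interface with $k$ times the conditioned width is asymptotic to $(1+R/4)/(2k)$ per target coordinate.

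## 1 INTRODUCTION

A diffusion denoiser observes

$$x_t=a_tx_0+b_t\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_d),$$

at many values of the SNR $\tau=a_t^2/b_t^2$ (Ho et al., 2020). In a U-Net, the coarse branch receives only a lower-dimensional measurement of its input (Williams et al., 2023). Anonymous (2026) evaluate such an interface by its predictive sufficiency gap (PSG), the Bayes risk that it adds when the target is an $m$-dimensional projection of $\varepsilon$. For Gaussian data, they show that a rank-$m$ interface following the SNR has zero gap, whereas for generic covariances every static one has a positive aggregate gap.

This separation has no size attached to it. Over a long schedule, the sufficient subspace can pass through arbitrarily many nearly orthogonal positions, so a static interface might lose almost everything. This leads to our question: *how much can the best static interface lose to a time-conditioned one, and how quickly does additional width make up the difference?*

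We answer it in three steps. First, for Gaussian data we compute the exact worst case over all dimensions, covariances and targets. We do this uniformly in the SNR for ranks up to $m$, and under a weighted schedule for every rank. The construction freezes different target directions at different SNRs. Second, we compute the smaller constant for stride-two pooling, where a single strided convolution suffices. Third, we remove Gaussianity. Log-concave laws are no worse than Gaussians, while general laws incur a loss that grows linearly with the log-SNR range, with a leading constant that we identify.

## 2 RELATED WORK

**Interfaces and time conditioning.** We take the PSG and the Gaussian sufficient subspace from Anonymous (2026). Their Theorem 2 and Corollary 2 prove strict positivity of the quantity that we bound. Jing et al. (2022) and Karimian et al. (2026) restrict the generative process itself to a subspace. Chávez (2026) and Helbling et al. (2026) ask whether a predictor with full input needs to be told the time. Our predictor always knows the time, and only its measurement is static.

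**Approximation of resolvents.** The Gaussian PSG is the squared energy error of a Galerkin solution of $(I+\tau\Sigma)X=L$, and our interfaces are rational Krylov spaces. Their established error bounds decay geometrically at a rate set by the condition number (Beckermann & Reichel, 2009; Druskin et al., 2009). For example, with $k$ poles and spectrum in $[a,b]$, Massei & Robol (2021, Corollary 3.14) obtain the factor $8\exp(-\pi^2k/\log(16b/a))$ in Euclidean norm. At matched rank, $k=1$, this factor exceeds one once $b/a\ge8$. Our bounds need no spectral assumption and are exact in the worst case at these small ranks.

**Tools from elsewhere.** Our reductions end in a scalar game of rounding a number down to a threshold. With one threshold, this is the minimax-regret pricing problem of Bergemann & Schlag (2008), whose randomized value is $1/e$. Jin & Li (2026) study a related problem with several prices. We use the scalar game as a tool and solve the versions we need. Lemma 1 extends the classical constant-diagonal theorem (Horn, 1954), using the elliptical range of two quadratic forms (Brickman, 1961). Inequality (6) is a form of the single-crossing property of Guo et al. (2011). Our non-Gaussian examples use the coset coding idea of Wyner (1975).

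## 3 STATIC INTERFACES FOR GAUSSIAN DATA

### 3.1 The Price of a Static Interface

Let $z_\tau=\sqrt\tau\,x_0+\varepsilon$, with $x_0$ independent of $\varepsilon$. The target is $Y=L^\top\varepsilon$, where $L^\top L=I_m$. An interface is a subspace $M\subseteq\mathbb R^d$, and it retains the orthogonal projection $P_Mz_\tau$. Its explained variance and its PSG are

$$G(M,\tau)=\mathbb E\big\|\mathbb E[Y\mid P_Mz_\tau]\big\|^2\in[0,m],\qquad \Delta(M,\tau)=G(\mathbb R^d,\tau)-G(M,\tau).$$

A schedule is a finitely supported probability measure $w$ on $(0,\infty)$. The price of replacing a conditioned interface of rank $r$ by a static one of rank $q$ is

$$\Pi_{r,q}=\int\sup_{\dim M\le r}G(M,\tau)\,dw-\sup_{\dim M\le q}\int G(M,\tau)\,dw .$$

In Sections 3 and 4, $x_0\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and we write $C_\tau=I+\tau\Sigma$. If the columns of $E$ form a basis of $M$, Gaussian conditioning gives

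$$G(M,\tau)=\operatorname{tr}\big[L^\top E(E^\top C_\tau E)^{-1}E^\top L\big].\tag{1}$$

The subspace $\operatorname{col}(C_\tau^{-1}L)$ has zero gap at $\tau$. Hence $\Pi_{m,q}$ is the least mean PSG of a static interface of rank at most $q$.

### 3.2 One Interface for Every SNR

The strongest guarantee does not refer to a schedule. Define

$$c(m,q)=\sup_{d,\Sigma,L}\ \inf_{\dim M\le q}\ \sup_{\tau>0}\ \Delta(M,\tau).$$

Let $\mathcal U_m(j)=0$ for integers $j<0$, and let

$$\mathcal U_m(j)=1+\frac1m\sum_{a=1}^m\mathcal U_m(j-a)\qquad(j\ge0).\tag{2}$$

This is the expected number of rolls of a fair $m$-sided die needed for the total to exceed $j$. It equals $(1+1/m)^j$ for $0\le j\le m$.

**Theorem 1 (Exact uniform gap).** *For $1\le q\le m$,*

$$c(m,q)=m\,(1+1/m)^{-q}.$$

*For every $q\ge1$ and an absolute constant $C$,*

$$\frac{m}{\mathcal U_m(q)}\le c(m,q)\le\frac{m}{\mathcal U_m(q)}+C\sqrt{\log(q+1)} .$$

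At matched rank, the worst-case lost fraction decreases from $1/2$ at $m=1$ to $1/e$. In contrast, the prescribed interface $M=\operatorname{col}(L)$ can lose a fraction arbitrarily close to one. This happens when each target direction has a small component along a direction of very large variance.

The construction keeps the vectors $C_{\sigma_j}^{-1}Lo_j$, where $o_1,\dots,o_m$ is an orthonormal basis of the target coordinates and each $\sigma_j$ is a chosen SNR. The matrices $L^\top C_{\sigma_j}^{-1}L$ need not commute. Nevertheless, one basis gives each of them its proportional share.

**Lemma 1 (Proportional basis).** *For any real symmetric $m\times m$ matrices $B_1,\dots,B_m$, there is an orthonormal basis $o_1,\dots,o_m$ with*

$$o_j^\top B_jo_j\ge\frac{\operatorname{tr}B_j}{m}\qquad\text{for every }j .$$

### 3.3 Weighted Schedules

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$. Their renewal function is $\mathcal U(x)=\sum_{j\ge0}\mathbb P(\xi_1+\dots+\xi_j\le x)$. It vanishes for $x<0$. On $[0,\infty)$ it is continuous and strictly increasing, with

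$$\mathcal U(x)=1+\int_{x-1}^x\mathcal U(y)\,dy=\sum_{j=0}^{\lfloor x\rfloor}\frac{(j-x)^j}{j!}e^{x-j},\qquad 2x\le\mathcal U(x)\le2x+2.\tag{3}$$

**Theorem 2 (Exact weighted gap).** *For all $m,q\ge1$,*

$$\sup_{d,\Sigma,L,w}\Pi_{m,q}=\frac{m}{\mathcal U(q/m)}.$$

For $q/m=1,2,3$, the lost fractions are $1/e\approx0.368$, $1/(e^2-e)\approx0.214$ and $1/(e^3-2e^2+e/2)\approx0.150$. As $m\to\infty$ with $q/m$ fixed, $\mathcal U_m(q)\to\mathcal U(q/m)$. Thus knowing the schedule does not improve the worst-case fraction for large targets.

## 4 STRIDE-TWO POOLING

The extremal examples above have $d\gg m$, whereas a standard resolution transition has $d=4m$. Consider scalar images on an $N\times N$ torus with $N$ even. Let $L^\top$ be normalized $2\times2$ Haar pooling, so that $m=N^2/4$. Call $\Sigma$ *stride-periodic* if it is invariant under shifts by two pixels along either axis. This class contains every stationary covariance, including the finite construction of Anonymous (2026).

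**Theorem 3 (Exact gap for Haar pooling).** *For every stride-periodic $\Sigma$ and every schedule, some static stride-two convolution with one output channel has mean PSG at most*

$$(3/4)^4\,m=\tfrac{81}{256}\,m .$$

*For every even $N$ this constant is optimal, even if all static interfaces of rank $m$ are allowed.*

The kernel may have unrestricted support. For pooling blocks of $n\ge2$ pixels, the same proof gives $(1-1/n)^n$, which increases to $1/e$.

## 5 BEYOND GAUSSIAN DATA

For non-Gaussian data, even a conditioned interface may be deficient. The price $\Pi_{r,q}$ isolates the additional loss from holding it fixed.

**Theorem 4 (Log-concave data).** *If $x_0$ has a log-concave law, then for every target, every schedule and all integers $r,k\ge1$,*

$$\Pi_{r,kr}\le\frac{m}{\mathcal U(k)}.$$

In particular, time conditioning is worth at most $m/e$ at any fixed rank. By Theorem 2, the bound is optimal when $r=m$.

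Log-concavity makes every interface explain less of the noise as the SNR increases. General laws can reverse this trend repeatedly, because discrete structure becomes decodable.

**Theorem 5 (Arbitrary data).** *Let $R>0$ and $\Lambda=1+R/4$. For every data law, every target, all integers $r,k\ge1$ and every schedule supported in an interval $[\tau_0,e^R\tau_0]$,*

$$\frac{\Pi_{r,kr}}m\le\frac{\Lambda}{\mathcal U(k)}\le\frac{\Lambda}{2k}.$$

*Conversely, there is an absolute constant $C$ such that, for $k\ge\Lambda$, the supremum of $\Pi_{r,kr}/m$ over laws, targets, ranks $r$ and such schedules is at least*

$$\frac{\Lambda}{2k+C\Lambda}.$$

*If the SNR range is unrestricted, the supremum equals $1$ for every $k$.*

To lose at most a small fraction $\eta$, the required width factor is therefore asymptotic to $1/(2\eta)$ for log-concave data and to $(1+R/4)/(2\eta)$ in general.

## 6 DISCUSSION AND LIMITATIONS

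All results concern linear interfaces followed by Bayes-optimal predictors. They do not address training, small convolution kernels or sample quality. They are also worst-case statements. The Gaussian lower bounds use widely separated eigenvalues and SNRs, and particular datasets can have a much smaller price.

Three questions remain open. We determine $c(m,q)$ for $q>m$ only up to the additive term in Theorem 1. We do not know whether $81/256$ remains valid at $d=4m$ without stride-periodicity. The lower bounds in Theorem 5 use a scalar target and a large conditioned rank, so they do not settle the case $r=m$.

## 7 CONCLUSION

For Gaussian and log-concave data, conditioning a linear interface on time recovers at most a fraction $1/e$ of the target variance under any schedule. This constant is optimal, and its decrease with static width is known exactly. For arbitrary data, the value of conditioning is governed by the length of the log-SNR range.

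## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## REPRODUCIBILITY STATEMENT

No experiments or numerical computations are used. Appendix A contains the proofs and states the external results on which they rely.

## REFERENCES

Anonymous. What should a diffusion U-Net preserve? Predictive sufficiency at multiscale interfaces. Under review, 2026.

B. Beckermann and L. Reichel. Error estimates and evaluation of matrix functions via the Faber transform. *SIAM J. Numer. Anal.*, 47, 2009.

D. Bergemann and K. Schlag. Pricing without priors. *J. Eur. Econ. Assoc.*, 6, 2008.

J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 57, 1987.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

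L. Brickman. On the field of values of a matrix. *Proc. Amer. Math. Soc.*, 12, 1961.

J. A. Chávez. On the asymptotic redundancy of timestep conditioning in diffusion models. arXiv:2606.20416, 2026.

V. Druskin, L. Knizhnerman, and M. Zaslavsky. Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts. *SIAM J. Sci. Comput.*, 31, 2009.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

D. Guo, Y. Wu, S. Shamai, and S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 57, 2011.

A. Helbling, S. Gutierrez Hernandez, B. Hoover, D. H. Chau, and P. Ram. What time is it? How data geometry makes time conditioning optional for flow matching. arXiv:2605.08344, 2026.

J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. In *NeurIPS*, 2020.

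Y. Jin and Y. Li. Coarse price discrimination. arXiv:2611.29933, 2026.

B. Jing, G. Corso, R. Berlinghieri, and T. Jaakkola. Subspace diffusion generative models. In *ECCV*, 2022.

R. Karimian, A. Mohades, and J. Lederer. How many directions must a truncated diffusion sampler retain? arXiv:2610.10640, 2026.

Y. T. Lee and S. Vempala. Eldan's stochastic localization and the KLS hyperplane conjecture. In *FOCS*, 2017.

S. Massei and L. Robol. Rational Krylov for Stieltjes matrix functions: Convergence and pole selection. *BIT*, 61, 2021. Numbering follows arXiv:1908.02032.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

C. Williams, F. Falck, G. Deligiannidis, C. Holmes, A. Doucet, and S. Syed. A unified framework for U-Net design and analysis. In *NeurIPS*, 2023.

A. D. Wyner. The wire-tap channel. *Bell Syst. Tech. J.*, 54, 1975.

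## A PROOFS

### A.1 Proof of Lemma 1

By subtracting multiples of the identity, we may assume $\operatorname{tr}B_j=0$. Write $f_j=o_j^\top B_jo_j$. For $\beta>0$, choose an orthonormal basis minimizing $\sum_je^{-\beta f_j}$.

Fix $j\ne l$. Rotating $(o_j,o_l)$ through an angle $\theta$ changes only the pair $(f_j,f_l)$. This pair traces a curve $c+a\cos2\theta+b\sin2\theta$ in $\mathbb R^2$. Let

$$\mathcal E=\{c+ax+by:x^2+y^2\le1\}.$$

Every point of $\mathcal E$ is dominated coordinatewise by a point of the curve. Indeed, if $a,b$ are independent, we can move in direction $(1,1)$ to the boundary. Otherwise the curve is all of $\mathcal E$.

The function $e^{-\beta x}+e^{-\beta y}$ decreases in both coordinates, so $(f_j,f_l)$ minimizes it over the convex set $\mathcal E$. Differentiating along the segment toward the point with $\theta=\pi/2$ gives

$$e^{-\beta f_j}(o_l^\top B_jo_l-f_j)+e^{-\beta f_l}(o_j^\top B_lo_j-f_l)\le0 .$$

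Sum over unordered pairs. Since $\sum_lo_l^\top B_jo_l=0$, the result is $\sum_jf_je^{-\beta f_j}\ge0$. Each term is at most $1/(e\beta)$, and a term with $f_j<0$ is at most $f_j$. Therefore $\min_jf_j\ge-m/(e\beta)$. A limit point of these bases as $\beta\to\infty$ proves the lemma. □

### A.2 Two Gaussian lemmas

Set $A(\tau)=L^\top C_\tau^{-1}L$, so that $G(\mathbb R^d,\tau)=\operatorname{tr}A(\tau)$. For a unit vector $o$, both $o^\top A(\tau)o$ and $\operatorname{tr}A(\tau)/m$ are decreasing bijections from $[0,\infty)$ to $(0,1]$.

**Lemma 2 (Freezing one direction).** *If $o$ is a unit vector, $C_\sigma^{-1}Lo\in M$ and $\tau\le\sigma$, then*

$$\mathbb E\big(\mathbb E[o^\top Y\mid P_Mz_\tau]\big)^2\ge o^\top A(\sigma)o .$$

*Proof.* Let $e=C_\sigma^{-1}Lo$. The statistic $e^\top z_\tau$ alone explains variance

$$\frac{(e^\top Lo)^2}{e^\top C_\tau e}\ge\frac{(e^\top Lo)^2}{e^\top C_\sigma e}=o^\top A(\sigma)o.\qquad\square$$

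For a list $s_1\le\dots\le s_q$ in $(0,1]$, let $T_s(u)$ be the sum of its $m$ largest entries not exceeding $u$, or of all such entries if there are fewer. Put $s_j=0$ for $j\le0$.

**Lemma 3 (Separated scales).** *Let $0=u_0<u_1<\dots<u_n=1$ and $\delta>0$. There are $\Sigma=D\otimes I_m$, $L=\ell\otimes I_m$ with $\ell\in\mathbb R^n$, and SNRs $\tau_1,\dots,\tau_n$ with the following property. For every $M$ of dimension at most $q$, some list of length $q$ with entries in $\{u_1,\dots,u_n\}$ satisfies*

$$\Delta(M,\tau_i)\ge mu_i-T_s(u_i)-\delta\qquad(1\le i\le n).$$

*Proof.* Take $\ell_i=\sqrt{u_i-u_{i-1}}$, $D=\operatorname{diag}(b^2,b^4,\dots,b^{2n})$ and $\tau_i=b^{-2i-1}$. Then $\operatorname{tr}A(\tau_i)\to mu_i$ as $b\to\infty$.

Suppose that subspaces $M_b$ violate the conclusion along a sequence $b\to\infty$. Choose orthonormal bases $(e_j)$ of $M_b$ that diagonalize the quadratic form $\Sigma$. By (1),

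$$G(M_b,\tau_i)=\sum_j\frac{\|L^\top e_j\|^2}{1+\tau_ie_j^\top\Sigma e_j}.$$

Pass to a subsequence on which the dimension is constant and $e_j\to\bar e_j$.

Let $\mathcal F_i$ be the span of the first $i$ coordinate blocks, and let $i_j$ be the least index with $\bar e_j\in\mathcal F_{i_j}$. Order the vectors so that $s_j=u_{i_j}$ is nondecreasing. If $i_j>i$, the $j$th denominator diverges. Hence

$$\limsup G(M_b,\tau_i)\le\operatorname{tr}X_J,\qquad X_J=\sum_{j\le J}L^\top\bar e_j\bar e_j^\top L,\qquad J=\#\{j:i_j\le i\}.$$

Orthonormality gives $X_j\preceq L^\top P_{\mathcal F_{i_j}}L=s_jI_m$ for each $j\ge1$. Put $X_j=0$ for $j\le0$. Since $X_J-X_{J-a}$ has rank at most $a$, the $(a+1)$th largest eigenvalue of $X_J$ is at most $s_{J-a}$. Summing over $0\le a<m$ gives $\operatorname{tr}X_J\le T_s(u_i)$.

Padding the list with ones to length $q$ cannot decrease $T_s$. The conclusion therefore holds for large $b$ in the subsequence, which is a contradiction. □

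### A.3 Proof of Theorem 1

**Upper bounds.** Put $s_j=\mathcal U_m(j-1)/\mathcal U_m(q)$ for $j\le q+1$, so that $s_{q+1}=1$. By (2),

$$ms_{J+1}-\sum_{j=J-m+1}^Js_j=\frac m{\mathcal U_m(q)}\qquad(0\le J\le q).\tag{4}$$

For $1\le j\le q$, define $\sigma_j$ by $\operatorname{tr}A(\sigma_j)=ms_j$. Given an orthonormal basis $O=(o_1,\dots,o_m)$, extend its indices periodically and set

$$M=\operatorname{span}\{C_{\sigma_j}^{-1}Lo_j:1\le j\le q\},\qquad F_J(O)=\sum_{j=\max(1,J-m+1)}^Jo_j^\top A(\sigma_j)o_j .$$

For $\tau>0$, choose $J\in\{0,\dots,q\}$ with $s_J\le\operatorname{tr}A(\tau)/m<s_{J+1}$. Then $\tau\le\sigma_j$ for $1\le j\le J$. The vectors occurring in $F_J$ are orthonormal, so Lemma 2 yields

$$\Delta(M,\tau)\le ms_{J+1}-F_J(O).$$

If $q\le m$, apply Lemma 1 with $B_j=A(\sigma_j)$ for $j\le q$ and $B_j=0$ otherwise. Then $o_j^\top A(\sigma_j)o_j\ge s_j$ for all $j\le q$, and (4) bounds the gap by $m/\mathcal U_m(q)$.

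For general $q$, we may assume $m\ge3$, since $\Delta\le m$. Take $O$ Haar-distributed on $SO(m)$. Then $\mathbb EF_J=\sum_{j=J-m+1}^Js_j$. Because $0\preceq A\preceq I$, each $F_J$ is $2\sqrt m$-Lipschitz in Frobenius norm.

A $\lambda$-Lipschitz function on $SO(m)$ falls at least $t$ below its mean with probability at most $\exp(-(m-2)t^2/(24\lambda^2))$ (Meckes, 2019, Theorem 5.17). For $F_J$ this is at most $e^{-t^2/288}$. A union bound gives one basis with $F_J\ge\mathbb EF_J-17\sqrt{\log(q+1)}$ for every $J$. Now apply (4).

**Lower bound.** Apply Lemma 3 with $u_i=i/n$, and suppose $\sup_\tau\Delta(M,\tau)\le c$. Since $T_s$ is nonnegative and nondecreasing,

$$mu-T_s(u)\le c':=c+\delta+m/n\qquad(0\le u\le1).$$

Set $s_{q+1}=1$. Letting $u\uparrow s_{J+1}$ gives

$$ms_{J+1}\le c'+\sum_{j=J-m+1}^Js_j\qquad(0\le J\le q).$$

Induction with (2) shows that $ms_{J+1}\le c'\,\mathcal U_m(J)$. At $J=q$ this reads $c'\ge m/\mathcal U_m(q)$. Let $n\to\infty$ and $\delta\to0$. □

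### A.4 Proof of Theorem 2

**Upper bound.** Let $\kappa=q/m$, and let $\xi$ be uniform on $[0,1)$. Define the threshold set

$$\mathcal S(\xi)=\{\mathcal U(\xi+i)/\mathcal U(\kappa):i\in\mathbb Z_{\ge0},\ \xi+i<\kappa\}.$$

Write $\lfloor u\rfloor_\xi$ for the largest element of $\mathcal S(\xi)\cup\{0\}$ not exceeding $u$. We claim that

$$\mathbb E\big(u-\lfloor u\rfloor_\xi\big)\le1/\mathcal U(\kappa)\qquad(0\le u\le1).\tag{5}$$

This is immediate if $u<1/\mathcal U(\kappa)$. Otherwise $u=\mathcal U(x)/\mathcal U(\kappa)$ for some $x\in[0,\kappa]$. The last point of $\xi+\mathbb Z$ not exceeding $x$ is uniform on $(x-1,x]$, so (3) gives equality in (5).

For $a=1,\dots,m$, let $\xi^{(a)}$ be the fractional part of $\xi+a/m$. Each $\xi^{(a)}$ is uniform. The sets $\mathcal S(\xi^{(a)})$ have $q$ elements in total, because $\xi+m^{-1}\mathbb Z$ has $q$ points in $[0,\kappa)$.

Let $L_a$ be the $a$th column of $L$. Let $M$ be spanned by all vectors $C_\sigma^{-1}L_a$ with $A(\sigma)_{aa}\in\mathcal S(\xi^{(a)})$. Lemma 2 gives

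$$\Delta(M,\tau)\le\sum_a\big(A(\tau)_{aa}-\lfloor A(\tau)_{aa}\rfloor_{\xi^{(a)}}\big).$$

Integrate against $w$ and apply (5). Some value of $\xi$ gives mean gap at most $m/\mathcal U(\kappa)$.

**Lower bound.** On the grid $u_i=i/n$, consider the finite game in which one player chooses a list $s$, the other chooses $i$, and the first pays $u_i-T_s(u_i)/m$. Let $c_n$ be its value. By the minimax theorem, some distribution on $i$ forces expected payment at least $c_n$ from every list. Lemma 3 turns this distribution into a schedule with $\Pi_{m,q}\ge mc_n-\delta$. It suffices to prove that $c:=c_n+1/n\ge1/\mathcal U(\kappa)$.

An optimal random list satisfies $u-\mathbb ET_s(u)/m\le c$ for all $u\in[0,1]$. Put $N(u)=\mathbb E\#\{1\le j\le q:s_j\le u\}/m$. The identity

$$T_s(u)=\int_0^u\min\big(m,\#\{j:v<s_j\le u\}\big)\,dv$$

and Jensen's inequality imply

$$\int_0^u\big(1-N(u)+N(v)\big)_+dv\le c .$$

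Let $H(x)$ be the length of the initial interval $\{v\in[0,1]:N(v)\le x\}$. Then $H(x)=0$ for $x<0$, and $H(\kappa)=1$. For $x\ge0$, letting $u\uparrow H(x)$ and using Fubini's theorem gives

$$c\ge\int_0^{H(x)}\big(1-\min(1,x-N(v))\big)\,dv=H(x)-\int_{x-1}^xH(y)\,dy .$$

Thus $H(x)\le c\,\mathbf 1_{x\ge0}+\mathbb EH(x-\xi_1)$ for all real $x$. After $j$ iterations, the remainder is at most $\mathbb P(\xi_1+\dots+\xi_j\le x)$, which tends to zero. Hence $1=H(\kappa)\le c\,\mathcal U(\kappa)$. □

### A.5 Proof of Theorem 3

Let $n=4$. Grouping pixels by their position within a block gives $L=\ell\otimes I_m$, where $\ell=\mathbf 1/\sqrt n$.

**Upper bound.** The Fourier transform on the coarse torus splits $\Sigma$ into positive definite $n\times n$ blocks with $\Sigma(-\omega)=\overline{\Sigma(\omega)}$. A real strided convolution corresponds to vectors $e(\omega)\in\mathbb C^n$ with the same conjugation symmetry. For nonzero vectors, (1) becomes

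$$G(M,\tau)=\sum_\omega\frac{|e(\omega)^*\ell|^2}{e(\omega)^*(I+\tau\Sigma(\omega))e(\omega)}.$$

Fix $\omega$. Let $\lambda_1<\dots<\lambda_p$, with $p\le n$, be the eigenvalues whose eigenspaces are not orthogonal to $\ell$. Let $P_i$ be the spectral projector onto eigenvalues at most $\lambda_i$. Set $u_0=0$ and

$$u_i=\|P_i\ell\|^2,\qquad W_i=\int\frac{dw(\tau)}{1+\tau\lambda_i},\qquad y=\max_iu_iW_i .$$

Choose $e(\omega)=P_i\ell$ for the least maximizing $i$. This choice respects conjugation and contributes at least $y$ to the mean explained variance. The full input contributes $\sum_i(u_i-u_{i-1})W_i$.

Put $\tilde u_i=\max(u_i,y)$. We have $W_i\le y/\tilde u_i\le1$ and $u_1W_1\le\min(u_1,y)$. Splitting each later increment $u_i-u_{i-1}$ at level $y$ gives

$$\sum_i(u_i-u_{i-1})W_i\le y+y\sum_{i=2}^p\Big(1-\frac{\tilde u_{i-1}}{\tilde u_i}\Big).$$

The product of the ratios is $\tilde u_1\ge y$. Pad them with ones to obtain $n-1$ ratios. By the arithmetic–geometric mean inequality, the gap at $\omega$ is at most

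$$(n-1)\,y\,\big(1-y^{1/(n-1)}\big)\le(1-1/n)^n .$$

Sum over the $m$ frequencies.

**Lower bound.** Apply Lemma 3 with $q=m$ and $u_i=\rho^{n-i}$ for $i\ge1$, where $\rho=1-1/n$. A rotation of $\mathbb R^n$ sends the lemma's vector $\ell$ to $\mathbf 1/\sqrt n$. The resulting image has independent, identically distributed blocks, so it is stride-periodic.

Choose weights with $\sum_{i'\ge i}w_{i'}=u_1/u_i$. Each list entry contributes $u_1$ to $\sum_iw_iT_s(u_i)$, whereas

$$\sum_iw_iu_i=\sum_i(u_i-u_{i-1})\frac{u_1}{u_i}=u_1(1+\rho).$$

Every interface therefore has mean gap at least $mu_1\rho-\delta=m\rho^n-\delta$. □

### A.6 Proof of Theorem 4 and the upper bound in Theorem 5

Write $g(M,\tau)=G(M,\tau)/m$. We first control its dependence on $\tau$.

**Log-concave laws.** Let $E$ be an orthonormal basis matrix for $M$. The vector $X=E^\top x_0$ is log-concave. With $V_\tau=\operatorname{Cov}(X\mid E^\top z_\tau)$, the law of total covariance gives

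$$G(M,\tau)=\operatorname{tr}\big[L^\top E(I-\tau\,\mathbb EV_\tau)E^\top L\big].$$

We use two standard facts. The covariance equation of stochastic localization gives $\frac d{d\tau}\mathbb EV_\tau=-\mathbb E[V_\tau^2]$ (Eldan, 2013; Lee & Vempala, 2017). The posterior is $\tau$-strongly log-concave, so $V_\tau\preceq I/\tau$ (Brascamp & Lieb, 1976). Together they give

$$\frac d{d\tau}(\tau\,\mathbb EV_\tau)=\mathbb E[V_\tau-\tau V_\tau^2]\succeq0 .$$

Hence $g(M,\cdot)$ is nonincreasing.

**Arbitrary laws.** With $g=g(M,\tau)$ and $h\ge0$, we claim that

$$g(M,e^h\tau)\ge\phi(g,h):=\frac g{g+(1-g)e^h}\ge g-\frac h4 .\tag{6}$$

The last inequality follows from $\partial_h\phi=-\phi(1-\phi)$. For the first, assume $g>0$. Let $a=e^{-h/2}$, $b=\sqrt{1-a^2}$, and let $\zeta$ be an independent standard Gaussian vector. Then

$$z=az_{e^h\tau}+b\zeta=\sqrt\tau\,x_0+\tilde\varepsilon,\qquad\tilde\varepsilon=a\varepsilon+b\zeta .$$

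Define $\psi=\mathbb E[L^\top\tilde\varepsilon\mid P_Mz]-bgL^\top\zeta$. Given $(x_0,\tilde\varepsilon)$, the means of $\varepsilon$ and $\zeta$ are $a\tilde\varepsilon$ and $b\tilde\varepsilon$. Consequently,

$$\mathbb E\langle\psi,Y\rangle=amg,\qquad\mathbb E\|\psi\|^2=mg(1-b^2g).$$

The vector $\psi$ is a function of $P_Mz_{e^h\tau}$ and independent randomness. Cauchy–Schwarz therefore gives $g(M,e^h\tau)\ge a^2g/(1-b^2g)=\phi(g,h)$.

**Choice of interface.** In the log-concave case put $u(M,\tau)=g(M,\tau)$. In the general case put

$$u(M,\tau)=\Lambda^{-1}\big(g(M,\tau)+\tfrac14\log(\tau/\tau_0)\big).$$

In either case $u\in[0,1]$, and enlarging $M$ cannot decrease it. Moreover, the scheduled SNRs can be ordered so that $u(M,\cdot)$ is nondecreasing for every $M$. Let $u^\star(\tau)=\sup_{\dim M\le r}u(M,\tau)$.

Take the $k$ thresholds $\mathcal S(\xi)$ of Appendix A.4 with $\kappa=k$. For each threshold $s$, find the first scheduled SNR $\sigma$ with $u^\star(\sigma)\ge s$, if one exists. Choose $M_s$ of dimension at most $r$ with $u(M_s,\sigma)\ge s-\delta$.

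The sum $M$ of these subspaces has dimension at most $kr$, and it satisfies $u(M,\tau)\ge\lfloor u^\star(\tau)\rfloor_\xi-\delta$ throughout the schedule. Integrate against $w$, apply (5), and let $\delta\to0$. This proves both upper bounds. □

### A.7 Proof of the lower bounds in Theorem 5

**Lemma 4 (Side information with an SNR threshold).** *Fix $k\ge1$, $\delta\in(0,1)$, $0<\tau_1<\dots<\tau_N$ and $v_1>\dots>v_N>0$. There are a data law, a scalar target and a rank $r$ such that:*

1. *For each $i$, some interface of rank $r$ has $G(M,\tau_i)\ge(1+\tau_iv_i)^{-1}-\delta$.*
2. *For each $M$ of dimension at most $kr$, there are $\alpha_j\in[0,1]$ with $\sum_j\alpha_j\le k+\delta$ such that, for all $i$,*

$$G(M,\tau_i)\le\delta+\max\{(1+\tau_iv_j)^{-1}:\alpha_j\tau_i>(1-\delta)\tau_j\}.$$

An empty maximum is zero. Call $j$ *visible* at $\tau_i$ if it occurs in this maximum, and *hidden* otherwise.

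#### A.7.1 Construction and proof of part 1

Choose $v_0>v_1$ with $(1+\tau_1v_0)^{-1}<\delta/2$. For a standard Brownian motion $B$, set $X=B(v_0)$ and $X_j=B(v_0)-B(v_j)$. Then $X-X_j\sim\mathcal N(0,v_j)$ is independent of $X_0,\dots,X_j$.

Quantize each $X_j$ to a label $\omega_j\in\mathbb Z/Q\mathbb Z$. By choosing a large finite $Q$, we can make the reconstruction errors as small in $L^2$ as we wish. Conditionally on $B$, draw independent vectors $S_j$ uniformly from

$$\Big\{s\in\{0,\dots,Q-1\}^n:\sum_ls_l\equiv\omega_j\pmod Q\Big\}.$$

Set

$$x_0=(X,a_1S_1,\dots,a_NS_N),\qquad\tau_ja_j^2=8\log n,\qquad r=n+1 .$$

The target is the noise $\varepsilon^0$ in the first coordinate. We will let $n\to\infty$ with all other parameters fixed. Let $\Phi$ be the standard normal distribution function.

At $\tau_i$, retain the first coordinate $z^0$ and block $i$. Rounding recovers $S_i$ except with probability at most $2n\Phi(-\sqrt{2\log n})=o(1)$. The reconstruction takes values in a fixed finite set, so it estimates $X_i$ with arbitrarily small $L^2$ error. The predictor $(z^0-\sqrt{\tau_i}X_i)/(1+\tau_iv_i)$ has risk $1-(1+\tau_iv_i)^{-1}$. Substituting the estimate for $X_i$ proves part 1.

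#### A.7.2 Proof of part 2

Enlarge $M$ to contain the first coordinate axis, and let $P$ be its projector. Let $n\alpha_j$ be the trace of the $j$th diagonal block of $P$. Then $\sum_j\alpha_j\le(k(n+1)+1)/n\le k+\delta$ for large $n$.

**A weakly observed set of coordinates.** Fix $i$ and a hidden $j$, and put $\theta=\tau_j/\tau_i$. The diagonal entries in block $j$ have mean at most $(1-\delta)\theta$. By Markov's inequality, at least $\delta n/2$ of them are at most $(1-\delta/2)\theta$.

We use the following theorem of Bourgain & Tzafriri (1987). For each $\eta>0$ there is $c>0$ such that every sufficiently large $p\times p$ matrix with zero diagonal and norm at most one has a principal submatrix of size at least $cp$ and norm at most $\eta$.

Apply it with $\eta=\delta\theta/4$ to the off-diagonal part of $P$ on the selected coordinates. This part has norm at most one, being a difference of two positive contractions. We obtain a set $I$ in block $j$ with

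$$|I|\ge c'n,\qquad\tau_ia_j^2\|P_{II}\|\le\gamma^2:=8(1-\delta/4)\log n,$$

where $c'>0$ does not depend on $M$ or $n$.

**These coordinates conceal the label.** Condition on $B$, on the other blocks, and on the entries of $S_j$ outside $I$. The remaining vector $s=(s_l)_{l\in I}$ is uniform subject to a prescribed sum $\omega$ modulo $Q$. Up to a known shift, the observation is $Hs+P\varepsilon$, where $\|H\|\le\gamma$ and $\operatorname{col}(H)\subseteq M$. It can be simulated from $y=\gamma s+\zeta$, with $\zeta$ standard Gaussian, by adding independent $\mathcal N(0,P-HH^\top/\gamma^2)$ noise to $Hy/\gamma$.

Let $\nu_\omega$ be the law of $y$, and let $\nu$ be its law when the sum is unconstrained. Expanding the constraint in the characters $\chi$ of $\mathbb Z/Q\mathbb Z$ gives

$$\frac{d\nu_\omega}{d\nu}(y)=\sum_\chi\overline{\chi(\omega)}\prod_{l\in I}\mathbb E[\chi(s_l)\mid y_l],$$

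with expectations in the unconstrained model. Therefore

$$\|\nu_\omega-\nu\|_1\le\sum_{\chi\ne1}(1-e_\chi)^{|I|/2},\qquad e_\chi=\mathbb E\big|\chi(s_l)-\mathbb E[\chi(s_l)\mid y_l]\big|^2 .$$

Any estimate is at distance at least $|1-\chi(1)|/2$ from one of $\chi(0)$ and $\chi(1)$. The two corresponding Gaussian densities have overlap $2\Phi(-\gamma/2)$. Hence

$$e_\chi\ge\frac{|1-\chi(1)|^2}{2Q}\,\Phi(-\gamma/2).$$

Since $n\Phi(-\gamma/2)\to\infty$, we have $\|\nu_\omega-\nu\|_1\to0$, uniformly in $M$ and $\omega$.

**Removing the hidden blocks.** Replace the hidden blocks, one at a time, by independent unconstrained uniform blocks. The entries outside $I$ have the same law before and after each replacement. By the preceding estimate, the joint law of $(X,Pz_{\tau_i})$ changes by $o(1)$ in total variation.

The target $\varepsilon^0=z^0-\sqrt{\tau_i}X$ is a function of this pair and is standard normal in both models. Truncating it at a large level changes either root Bayes risk arbitrarily little. For a bounded target, Bayes risk is Lipschitz in total variation. The two explained variances therefore differ by $o(1)$, uniformly in $M$.

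Let $j$ now be the largest visible index, or zero if there is none. In the modified model, the observation is a function of $z^0$, of $X_0,\dots,X_j$, and of independent randomness. It thus explains variance at most $(1+\tau_iv_j)^{-1}$. This proves Lemma 4. □

#### A.7.3 A finite SNR range

For $0\le u\le\Lambda$, define

$$t(u)=\min\big(R,4(u-\tfrac12)_+\big),\qquad g(u)=u-t(u)/4 .$$

Thus $g$ rises from $0$ to $1/2$, stays there while $t$ crosses $[0,R]$, and then rises to $1$. For $u'\le u$, we claim that

$$g(u)-\phi\big(g(u'),t(u)-t(u')\big)\ge\tfrac12\tanh\big(2(u-u')\big).\tag{7}$$

If $t(u)=t(u')$, the left side is $u-u'$. Otherwise $g(u')\le1/2\le g(u)$, and with $h=t(u)-t(u')$,

$$1-2\phi(g(u'),h)=\tanh\big(\operatorname{artanh}(1-2g(u'))+h/2\big)\ge\tanh\big(1-2g(u')+h/2\big).$$

The case $g(u')=0$ is read as a limit. Add $2g(u)-1$ and use $x+\tanh y\ge\tanh(x+y)$ for $x\ge0$. This gives (7).

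For $1\le i\le N$, put

$$u_i=\frac{i\Lambda}{N+1},\qquad v_i=e^{-t(u_i)}\Big(\frac1{g(u_i)}-1\Big).$$

The $v_i$ decrease strictly. Choose strictly increasing $\tau_i\in[1,e^R]$ with $|\log\tau_i-t(u_i)|\le1/N$, and weight them equally. Uniformly for $j\le i$, as $N\to\infty$,

$$(1+\tau_iv_j)^{-1}=\phi\big(g(u_j),t(u_i)-t(u_j)\big)+o(1).$$

Let $\beta=4\Lambda/k$ and $K=\lceil ke^\beta\rceil+1$. Apply Lemma 4 with $\delta\le1/N$ so small that $(k+\delta)e^\beta<K$ and $\tau_i\le(1-\delta)\tau_{i+1}$ for all $i<N$. Only indices $j\le i$ can then be visible at $\tau_i$.

Fix a static interface. At most $K-1$ indices satisfy $\alpha_j\ge e^{-\beta}$. Their points $u_j$ cut $[0,\Lambda]$ into at most $K$ intervals. Let $D(u)$ be the distance from $u$ to the nearest cut point, or zero endpoint, at or below it. Any other index visible at $\tau_i$ satisfies $\log(\tau_i/\tau_j)\ge\beta-o(1)$, and hence $u_i-u_j\ge\Lambda/k-o(1)$.

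By Lemma 4 and (7), the loss against the conditioned interface at $\tau_i$ is at least $\psi(D(u_i))-o(1)$, where

$$\psi(x)=\tfrac12\tanh\big(2\min(x,\Lambda/k)\big).$$

When no index is visible, use $u'=0$ in (7). The function $\psi\circ D$ has total variation at most $K$, so its Riemann sums converge uniformly over interfaces. Since $\int_0^x\psi$ is convex in $x$,

$$\Pi_{r,kr}\ge\frac K\Lambda\int_0^{\Lambda/K}\psi(x)\,dx-o(1)=\frac K{4\Lambda}\log\cosh\frac{2\Lambda}K-o(1).$$

For $k\ge\Lambda$ we have $\Lambda\le K=k+O(\Lambda)$. The inequality $\log\cosh x\ge x^2/2-x^4/12$ bounds the main term below by $\Lambda/(2K+4\Lambda)\ge\Lambda/(2k+C\Lambda)$. Let $N\to\infty$.

#### A.7.4 An unrestricted SNR range

Apply Lemma 4 with $\delta<1/2$, $\tau_i=\delta^{-2i}$, $v_i=\delta/\tau_i$ and equal weights. The conditioned interface explains variance at least $1-2\delta$ at every scheduled SNR.

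For a static interface at $\tau_i$, indices $j>i$ are hidden, and indices $j<i$ give $(1+\tau_iv_j)^{-1}\le\delta$. Index $i$ is visible only if $\alpha_i>1/2$, which holds for at most $2k+1$ indices. Therefore

$$\Pi_{r,kr}\ge1-4\delta-\frac{2k+1}N .$$

Let $N\to\infty$ and $\delta\to0$. Since $\Pi_{r,kr}\le m$ always holds, the supremum of $\Pi_{r,kr}/m$ is $1$. □
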